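\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\Rsq}{\mathcal{R}^{\mathrm{sq}}}
\newcommand{\Rkl}{\mathcal{R}^{\mathrm{kl}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mL}{\bm{\Lambda}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lev}{lev}

\title{The Minimax Risk of Predicting a Stationary Gaussian Autoregression Is Quadratic in Its Order}
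\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about learning from dependent data is how long a time series must be observed before its next value can be predicted almost as well as if its law were known. For a fixed Gaussian autoregression of order $p$, the classical answer is that $n$ observations inflate the mean squared error by about $1+p/n$. Finite-sample versions of this statement depend on mixing times, condition numbers or norms of the system. We determine the minimax risk over all stationary Gaussian autoregressions, with no such assumption, and find a different answer. For all $p\ge2$ and $n\ge C_0p$, the best possible inflation factor is $\exp(\Theta(p^2/n))$ and the best possible Kullback--Leibler risk is $\Theta(p^2/n)$. All constants are absolute and there are no logarithmic factors. The lower bound is explicit and holds for every predictor. The upper bound is attained in $O(np^2)$ operations by averaging least-squares forecasts over window lengths. Its proof rests on a lower bound for the singular values of rational Toeplitz matrices and on a time-reversal argument. For $d$-dimensional autoregressions with known noise covariance, the minimax Kullback--Leibler risk is $\Theta(d^3p^2/n)$, although the model has only $d^2p$ parameters.
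\end{abstract}

\section{Introduction}
Predicting the next element of a sequence from its own past is among the oldest learning problems, and the Gaussian autoregression is its standard real-valued model. An autoregression of order $p$ has $p$ unknown coefficients. By analogy with regression on independent samples, one expects a relative excess error of order $p/n$ after $n$ observations. This is correct for each fixed process as $n\to\infty$, and it underlies the final prediction error criterion \cite{akaike}.

The time needed to enter that regime depends on the process, and it is large when the characteristic roots approach the unit circle. The learner does not know the roots. A sample complexity guarantee should therefore hold uniformly over the model class. For Markov chains on a finite alphabet, the optimal uniform guarantee was found by Han, Jana and Wu \cite{hjw}. This paper settles the corresponding question for Gaussian autoregressions, up to absolute constants.

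\subsection{Related Works}
The $p/n$ asymptotics of least squares, with fitting and prediction on the same realization, are developed in \cite{fuller,ingwei}. Non-asymptotic bounds under conditions on the transfer function appear in \cite{gz}. For nonstationary processes, least squares is known to pay a price that is quadratic in the multiplicity of a unit root \cite{wei,isy}. These results are the closest precedent for our rate. They concern one estimator at a fixed point on the boundary of the stability region. They give neither a uniform upper bound nor a lower bound for a learner who knows that the process is stationary.

In learning theory, linear systems can be identified without mixing \cite{simchowitz,sarkar}, and polylogarithmic cumulative regret is known for several classes of marginally stable systems \cite{ghai,tsiamis,slip,marsden}. These guarantees involve Gramians, system norms, or bounds on the observations, which cannot be controlled uniformly over our class. Tu, Frostig and Soltanolkotabi \cite{tu} prove a lower bound that is quadratic in the dimension for regression on covariates generated by a marginally unstable system, with the risk measured on a fresh trajectory. Our vector lower bound also uses a regression on exogenous covariates. That device is unavailable for a scalar autoregression, where the unknown coefficients themselves generate the covariates.

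For stationary Markov chains with $3\le k\lesssim\sqrt n$ states, the minimax Kullback--Leibler (KL) risk is $\Theta(\frac{k^2}{n}\log\frac{n}{k^2})$ \cite{hjw}. The method extends to hidden Markov models \cite{hjiw}. In both cases the risk is the number of parameters divided by $n$, up to a logarithm. Finally, extrapolating a polynomial of degree $k$ from $n\gg k^2$ noisy values has variance of order $k^2/n$. This classical endpoint effect also arises in predicting deterministic shift-invariant signals in white noise \cite{ostrovskii}.

\subsection{Motivation and Contributions}
\textbf{Motivation.} The results above leave several outcomes open. The uniform risk could be $p/n$, as in the fixed-process limit, or it could carry a logarithm, as for Markov chains. It is not even evident that the worst-case squared error is finite, since the variance of the process can be an arbitrarily large multiple of the noise variance. To our knowledge, the minimax rate has not been determined for either loss.

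\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A quadratic lower bound.} With $k=\lfloor p/2\rfloor$ and $n\ge3k$, every predictor has worst-case mean squared error at least $\exp(k^2/n)$ times the noise variance. Order $p^2$ observations are thus necessary, and with $n=O(p)$ the error is exponential in $p$.
\item \textbf{A matching efficient predictor.} An average of least-squares forecasts has inflation factor at most $\exp(Cp^2/n)$ on every stationary Gaussian autoregression of order $p$. The associated predictive density has KL risk at most $Cp^2/n$. The only input besides the data is $p$.
\item \textbf{Vector processes and moderate variances.} In dimension $d$, the minimax KL risk is $\Theta(d^3p^2/n)$. For $d=1$, the forecaster attaining this rate also has risk $O(p\log(nK)/n)$ on processes whose variance is at most $K$ times the noise variance.
\end{enumerate}

Section II defines the problem. Section III presents the forecasters and four lemmas that drive the upper bounds. Section IV states the risk bounds, and Section V concludes. The proofs are in the appendix.

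\section{Preliminaries}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Frobenius distance from a matrix $\mT$ to the matrices of rank at most $r$ is $\tau_r(\mT)$. The backshift operator is $\sB$, and $\jmath=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_0$ is a sufficiently large absolute constant.

For a random variable $Z$ and a number $a\ge1$, we write
\begin{align}
Z\lhd a\quad\text{if}\quad \E\exp(c\max\{Z,0\})\le\exp(Ca).
\end{align}
This holds whenever $\PP(Z>C(a+u))\le2e^{-u}$ for all $u\ge0$. It implies that the positive part of $Z$ has $L^4$ norm at most $Ca$. It is preserved by sums of a bounded number of terms (H\"older) and by averages of any number of terms with common constants (Jensen).

\subsection{Prediction Risks}
A Gaussian autoregression of order $p$ in $\R^d$ satisfies
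\begin{align}\label{eq:model}
X_t=\bm{\Theta}^T\vx_t+\sigma e_t,\qquad \vx_t=(X_{t-1}^T,\dots,X_{t-p}^T)^T\in\R^D,\qquad D=dp,
\end{align}
with independent $e_t\sim\gN(0,\mI_d)$. Equivalently, $\vx_{t+1}=\mA\vx_t+\sigma\mG e_t$, where $\mA$ is the companion matrix and $\mG=(\mI_d,0,\dots,0)^T$. We call $\bm{\Theta}$ stable if $\mA$ has spectral radius less than one. The process $(X_t)_{t\in\mathbb{Z}}$ is always the stationary solution, and $\gF_t$ is generated by $(e_s)_{s\le t}$.

The learner observes $X_1,\dots,X_n$ and outputs either a point forecast $\hat X$ or a density $\hat\pi$. For $d=1$, the minimax risks are
\begin{align}
\Rsq_{n,p}&=\inf_{\hat X}\ \sup_{\bm{\Theta}\text{ stable},\,\sigma>0}\ \sigma^{-2}\,\E(X_{n+1}-\hat X)^2,\\
\Rkl_{n,p}&=\inf_{\hat\pi}\ \sup_{\bm{\Theta}\text{ stable},\,\sigma>0}\ \E\,\KL\big(\gN(\bm{\Theta}^T\vx_{n+1},\sigma^2)\,\big\|\,\hat\pi\big).
\end{align}
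A learner who knew the parameters would achieve $1$ and $0$, respectively. We write $\Rkl_{n,p,d}$ for the minimax KL risk in dimension $d$ when $\sigma=1$ is known. Our forecasters for unknown $\sigma$ are scale equivariant, so we set $\sigma=1$ from now on.

\subsection{Proof Techniques}
\textbf{Least-squares recursions.} Fix one coordinate of the response, and denote it and its noise again by $X_t$ and $e_t$. For an interval $I$ of times, put
\begin{align}
\mV_I=\sum_{t\in I}\vx_t\vx_t^T,\qquad \bm{s}_I=\sum_{t\in I}\vx_te_t,\qquad Q_I=\bm{s}_I^T\mV_I^{-1}\bm{s}_I,\qquad L_I=\sum_{t\in I}e_t^2-Q_I.
\end{align}
Then $L_I$ is the residual sum of squares of the regression of $X_t$ on $\vx_t$ over $I$. A subscript $m$ refers to the window $I_m=[n-m+1,n]$. Its least-squares forecast, leverage, and estimation error are
\begin{align}
\hat X_m=\vx_{n+1}^T\mV_m^{-1}\sum_{t\in I_m}\vx_tX_t,\qquad h_m=\vx_{n+1}^T\mV_m^{-1}\vx_{n+1},\qquad \Delta_m=\vx_{n+1}^T\mV_m^{-1}\bm{s}_m.
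\end{align}
We have $X_{n+1}-\hat X_m=e_{n+1}-\Delta_m$, and $\Delta_m^2\le h_mQ_m$ by Cauchy--Schwarz. For $I_m^+=I_m\cup\{n+1\}$, the standard rank-one updates are
\begin{align}\label{eq:update}
\det\mV_{I_m^+}=(1+h_m)\det\mV_m,\qquad L_{I_m^+}=L_m+\frac{(X_{n+1}-\hat X_m)^2}{1+h_m}.
\end{align}

\textbf{Telescoping over windows.} By stationarity, $f_m=\E\log\det\mV_I$ and $q_m=\E Q_I$ depend only on $m=|I|$. Both are finite, since the logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable and $0\le q_m\le m$. Taking expectations in \eqref{eq:update} gives
\begin{align}\label{eq:tele}
\E\log(1+h_m)=f_{m+1}-f_m,\qquad \E\frac{1+\Delta_m^2}{1+h_m}=1+q_m-q_{m+1}.
\end{align}
Recursions of this kind go back to \cite{laiwei}. Averaging over window lengths turns them into a bound at the single time $n+1$, as in \cite{hjw}.

\textbf{Limitations.} Three obstacles remain. First, without mixing, $\mV_I$ need not resemble its stationary expectation. Second, the reduction to compression in \cite{hjw} needs finite redundancy, whereas here a fixed number of observations can reveal the coefficients to arbitrary precision. Third, \eqref{eq:tele} controls only $\Delta_m^2/(1+h_m)$, so rare large leverages could dominate the squared error.

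\section{A Mixing-Free Framework}
\subsection{The Forecasters}
Let $N=\lfloor(n-p)/4\rfloor$. We use the windows of lengths $2N\le m<4N$, which involve only observed data. Define
\begin{align}\label{eq:forecasters}
\hat X=\frac1{2N}\sum_{m=2N}^{4N-1}\hat X_m,\qquad \hat\pi^{\mathrm{S}}=\frac1{2N}\sum_{m=2N}^{4N-1}\pi_m,\qquad \hat\pi^{\mathrm{G}}=\frac1{2N}\sum_{m=2N}^{4N-1}\gN\big(\hat X_m,(1+h_m)\mI_d\big).
\end{align}
Here $\pi_m$, used for $d=1$ and unknown $\sigma$, is the Student density
\begin{align}\label{eq:student}
\pi_m(y)=\frac{\Gamma(\frac{m+1}2)}{\sqrt{\pi}\,\Gamma(\frac m2)}\,\frac{L_m^{m/2}}{\sqrt{1+h_m}}\left(L_m+\frac{(y-\hat X_m)^2}{1+h_m}\right)^{-(m+1)/2}.
\end{align}
In $\hat\pi^{\mathrm G}$, used for known $\sigma=1$, the forecast $\hat X_m$ is computed coordinatewise. Recursive least squares produces all of these quantities in $O(nD^2)$ arithmetic operations.

\subsection{Uniform Control of the Gram Matrix}
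In the following lemmas, $N$ is any integer in the stated range.

\subsubsection{Rational Toeplitz matrices}
Let $\mathcal{G}_D$ be the set of real power series $g(z)=\sum_{j\ge0}g_jz^j=b(z)/a(z)$ with $\deg b\le D$, $a(z)=\prod_{i=1}^D(1-\lambda_iz)$, and all $|\lambda_i|<1$. Put $g_j=0$ for $j<0$ and $\mT_N(g)=[g_{i-j}]_{0\le i,j<N}$. These matrices describe how a linear functional of the state responds to the noise. The first lemma says that the response grows at a bounded rate and cannot be too close to low rank, wherever the poles lie.

\begin{lemma}\label{lem:filter}
For every $g\in\mathcal{G}_D$,
\begin{align}
\sum_{j<4N}g_j^2&\le C^D\sum_{j<N}g_j^2&&\text{if }N\ge2D,\label{eq:growth}\\
\tau_{3D}(\mT_N(g))&\ge C^{-D}\|\mT_N(g)\|_F&&\text{if }N\ge12D.\label{eq:rank}
\end{align}
\end{lemma}

\subsubsection{An anisotropic reference matrix}
We compare the Gram matrix with its expectation given the initial state,
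\begin{align}
\mM_N=\E[\mV_{[1,N]}\mid\gF_0].
\end{align}
This matrix may be arbitrarily ill-conditioned, but the comparison loses only a factor $e^{O(D)}$ in each direction.

\begin{lemma}\label{lem:gram}
Let $N\ge12D$, $u\ge0$, and $\kappa=\exp(CD+2u/D)$. Then $0\prec\mM_N\preceq\mM_{2N}\preceq C^D\mM_N$, and
\begin{align}\label{eq:sandwich}
\PP\big(\kappa^{-1}\mM_N\preceq\mV_{[1,N]}\preceq\kappa\mM_N\,\big|\,\gF_0\big)\ge1-e^{-u}.
\end{align}
\end{lemma}

\subsubsection{Log-determinants and overfitting}
A factor $e^{O(D)}$ in each of $D$ directions costs $O(D^2)$ in a log-determinant. A Gaussian mixture with precision proportional to $\mM_N$ converts this cost into bounds on the in-sample fit.

\begin{lemma}\label{lem:fit}
For $N\ge12D$,
\begin{align}
\log\frac{\det\mV_{[1,2N]}}{\det\mV_{[1,N]}}\lhd D^2,\qquad Q_{[1,N]}\lhd D^2,\qquad N\log\frac{N}{L_{[1,N]}}\lhd N+D^2.
\end{align}
\end{lemma}

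In particular, $\mV_I\succ0$ and $L_I>0$ almost surely when $|I|\ge12D$.

\subsubsection{Time reversal}
The first bound in Lemma~\ref{lem:fit} controls leverages on average over time. A scalar Gaussian process is reversible, and this lets us control the single leverage that enters the forecast.

\begin{lemma}\label{lem:lev}
For $d=1$ and $N\ge12p$, we have $N\log(1+h_{2N})\lhd N+p^2$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:filter}--\ref{app:lev}.

\section{Minimax Risk Bounds}
\subsection{The Lower Bound}
For integers $N\ge k\ge1$, define
\begin{align}\label{eq:Pi}
\Pi(k,N)=\prod_{j=0}^{k-1}\frac{N+1+j}{N-j}\ \ge\ \exp\left(\frac{k^2}{N+1/2}\right).
\end{align}
The inequality follows from $\log\frac{1+x}{1-x}\ge2x$ with $x=\frac{j+1/2}{N+1/2}$.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $k=\lfloor p/2\rfloor$, and $n\ge3k$. Even if $\sigma$ is known,
\begin{align}
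\Rsq_{n,p}\ge\Pi(k,n-2k)\ge e^{k^2/n},\qquad \Rkl_{n,p}\ge\frac12\log\Pi(k,n-2k)\ge\frac{k^2}{2n}.
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}\upshape
The hard processes have $k$ slow oscillations with very little damping. Stationarity makes their amplitudes large, so the frequencies can be estimated accurately. The remaining error is multiplied by the same large amplitudes in the forecast. Locally, the learner faces a regression on $k$ slow sinusoids, which over the observed window behave like the polynomials of degree below $k$. The number $\Pi(k,N)$ is exactly the error inflation of one-step polynomial extrapolation. There is no conflict with the $p/n$ asymptotics, because the hard processes depend on $n$.
\end{remark}

\subsection{The Matching Upper Bound}
\begin{theorem}\label{thm:upper}
Let $d=1$ and $n\ge C_0p$. For every stable $\bm{\Theta}$ and every $\sigma>0$, the forecasters in \eqref{eq:forecasters} satisfy
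\begin{align}
\E(X_{n+1}-\hat X)^2\le\sigma^2\exp\left(\frac{Cp^2}n\right),\qquad \E\,\KL\big(\gN(\bm{\Theta}^T\vx_{n+1},\sigma^2)\,\big\|\,\hat\pi^{\mathrm S}\big)\le\frac{Cp^2}n.
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}
For $p\ge2$ and $n\ge C_0p$,
\begin{align}
\Rsq_{n,p}=\exp\big(\Theta(p^2/n)\big),\qquad \Rkl_{n,p}=\Theta(p^2/n).
\end{align}
For $0<\varepsilon<1$, the smallest $n$ with $\Rsq_{n,p}\le1+\varepsilon$ is $\Theta(p^2/\varepsilon)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. By stationarity, the risk is nonincreasing in $n$, so it is at least $\Pi(k,k)\ge2$ when $n\le3k$.
\end{proof}

\begin{remark}\upshape
For Markov chains, dropping the mixing assumption costs a logarithm of the sample size \cite{hjw}. For Gaussian autoregressions, the $1/n$ rate survives and the cost is a factor of the order $p$. The forecasters do not enforce stability, so using that constraint can improve only the constant in front of $p^2/n$.
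\end{remark}

\subsection{Vector Autoregressions}
\begin{theorem}\label{thm:vector}
Let $dp\ge3$ and $n\ge C_0dp$. Then $\Rkl_{n,p,d}=\Theta(d^3p^2/n)$, and $\hat\pi^{\mathrm G}$ attains this rate.
\end{theorem}
\begin{proof}See Appendix~\ref{app:vector}.\end{proof}

\begin{remark}\upshape
Each of the $d$ response coordinates costs the square of the state dimension $dp$. Any known nonsingular noise covariance reduces to this case by a linear change of coordinates.
\end{remark}

\subsection{Processes of Moderate Variance}
\begin{theorem}\label{thm:moderate}
Let $d=1$, $\sigma=1$, and $n\ge C_0p$. If $\E X_t^2\le K$, then $\hat\pi^{\mathrm G}$ has KL risk at most
\begin{align}
\frac{Cp}{n}\min\{p,\log(nK)\}.
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:moderate}.\end{proof}

\begin{remark}\upshape
The forecaster does not need to know $K$. When $p\gg\log n$, a KL risk of order $p^2/n$ therefore requires a variance that is exponential in $p$. The large variances in the proof of Theorem~\ref{thm:lower} are thus necessary in this regime.
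\end{remark}

\section{Conclusion}
Predicting a stationary Gaussian autoregression of order $p$ to within a factor $1+\varepsilon$ of the noise level takes $\Theta(p^2/\varepsilon)$ observations in the worst case. An average of least-squares forecasts achieves this with no assumption on mixing or conditioning. We have not determined the leading constant, for which Theorem~\ref{thm:lower} suggests $1/4$ under squared loss as $p$ grows. Matching squared-error bounds for vector processes and an extension to non-Gaussian noise also remain open.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:filter}}\label{app:filter}
\subsubsection{Growth}
Inequality \eqref{eq:growth} is of Tur\'an type \cite{turan}, and we give a direct proof. Let $M=\lfloor(N-1)/D\rfloor\ge N/(2D)$ and $H(z)=\prod_i(1-\lambda_i^Mz^M)$. The quotient $H/a$ is a polynomial of degree at most $D(M-1)$. Hence $Hg$ is a polynomial of degree at most $DM<N$, and its coefficients involve only $g_0,\dots,g_{N-1}$.

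The coefficients of $H$ have $\ell_1$ norm at most $2^D$. Those of $1/H$ are dominated in modulus by those of $(1-z^M)^{-D}$. Since $4N\le8DM$, the coefficients of $1/H$ of degree below $4N$ have $\ell_1$ norm at most $\binom{9D}{D}\le2^{9D}$. Applying Young's convolution inequality twice to $g=(1/H)(Hg)$ gives \eqref{eq:growth}.

\subsubsection{Reduction to a circulant matrix}
Let $r=e^{-D/N}$ and $\tilde g(z)=g(rz)$. The matrix $\mT_N(\tilde g)$ is the conjugate of $\mT_N(g)$ by $\mathrm{diag}(1,r,\dots,r^{N-1})$, whose condition number is at most $e^D$. It therefore suffices to prove \eqref{eq:rank} for $\tilde g$.

Let $\bm{C}$ be the circulant matrix with entries $\sum_{l\ge0}\tilde g_{i-j+lN}$. Its singular values are $\gamma_j=|\tilde g(\zeta_j)|$, where $\zeta_j=e^{2\pi\jmath j/N}$. The difference $\bm{C}-\mT_N(\tilde g)$ has entries $\sum_{l\ge1}\tilde g_{i-j+lN}$. For $j>D$, the coefficient $\tilde g_j$ is a fixed linear combination of $\tilde g_{j-1},\dots,\tilde g_{j-D}$. Thus each row $i\ge D$ of the difference is a combination of the preceding $D$ rows, and the difference has rank at most $D$. If $J$ indexes the $4D$ largest $\gamma_j$, then
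\begin{align}\label{eq:circ}
\tau_{3D}(\mT_N(\tilde g))^2\ge\tau_{4D}(\bm{C})^2=\sum_{j\notin J}\gamma_j^2.
\end{align}

\subsubsection{Interpolation from the remaining frequencies}
Let $z$ lie on the arc from $\zeta_j$ to $\zeta_{j+1}$. At least $D+1$ of the indices $j,\dots,j+5D$ (modulo $N$) lie outside $J$. Call $D+1$ corresponding nodes $z_0,\dots,z_D$, in order. Since $5D\le N/2$,
\begin{align}
|z-z_i|\le\frac{10\pi D}N,\qquad |z_i-z_l|\ge\frac{4|i-l|}N.
\end{align}
The Lagrange basis polynomials of these nodes therefore have total modulus at $z$ at most
\begin{align}
\sum_{i=0}^D\frac{(10\pi D/4)^D}{i!\,(D-i)!}=\frac{(5\pi D)^D}{D!}\le(5\pi e)^D.
\end{align}
Hence $|b(rz)|\le(5\pi e)^D\max_i|b(rz_i)|$. Next, $1-r\ge D/(2N)$, so for $|\lambda|<1$,
\begin{align}
\frac{|1-\lambda rz_i|}{|1-\lambda rz|}\le1+\frac{|z-z_i|}{1-r}\le1+20\pi.
\end{align}
Together these give $|\tilde g(z)|\le C^D\max_i|\tilde g(z_i)|$. Each index outside $J$ is used for at most $5D+1$ arcs. By Parseval's identity,
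\begin{align}
\|\mT_N(\tilde g)\|_F^2\le\frac N{2\pi}\int_0^{2\pi}|\tilde g(e^{\jmath\omega})|^2\,\mathrm{d}\omega\le(5D+1)C^{2D}\sum_{j\notin J}\gamma_j^2.
\end{align}
Combining this with \eqref{eq:circ} proves \eqref{eq:rank}.

\subsection{Proof of Lemma \ref{lem:gram}}\label{app:gram}
We condition on $\gF_0$ throughout. Combining a small-ball bound with a net is standard in system identification \cite{simchowitz}. Here the small-ball exponent comes from \eqref{eq:rank}.

\subsubsection{The reference matrix}
The vector $\vx_{p+1}$ has a nondegenerate conditional law, so $\mM_N\succ0$. For $\vd\in\R^D$, the vector $\bm{y}=(\vd^T\vx_t)_{t=1}^N$ has law $\gN(\bm{\mu},\mT\mT^T)$, where
\begin{align}
\mu_t=\vd^T\mA^{t-1}\vx_1,\qquad \mT=[\mT_N(g^{(1)}),\dots,\mT_N(g^{(d)})],\qquad g^{(i)}(z)=z\,\vd^T(\mI-z\mA)^{-1}\mG_{:,i}.
\end{align}
Thus $\vd^T\mM_N\vd=\|\bm{\mu}\|^2+\|\mT\|_F^2$. Each $g^{(i)}$ belongs to $\mathcal{G}_D$, and so does $\sum_j\mu_{j+1}z^j$. By \eqref{eq:growth}, doubling $N$ multiplies $\|\bm\mu\|^2$ by at most $C^D$, and
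\begin{align}
\|\mT_{2N}(g)\|_F^2\le2N\sum_{j<2N}g_j^2\le2NC^D\sum_{j<\lceil N/2\rceil}g_j^2\le4C^D\|\mT_N(g)\|_F^2.
\end{align}
This proves $\mM_{2N}\preceq C^D\mM_N$.

\subsubsection{A small-ball bound in one direction}
Normalize $\vd$ so that $\|\bm{\mu}\|^2+\|\mT\|_F^2=1$. Put $R=3D$ and $\tau=\tau_R(\mT)$. Every block of a matrix of rank at most $R$ has rank at most $R$. So \eqref{eq:rank} gives $\tau^2\ge\|\mT\|_F^2/K_0$, with $1\le K_0\le C^D$.

Let $\varsigma_j$ be the singular values of $\mT$. For $\lambda>0$ and $v=\lambda^{-1}+\|\mT\|_F^2$, Gaussian integration gives
\begin{align}\label{eq:laplace}
\E e^{-\lambda\|\bm{y}\|^2/2}=\frac{\exp\big(-\frac12\bm{\mu}^T(\lambda^{-1}\mI+\mT\mT^T)^{-1}\bm{\mu}\big)}{\prod_j(1+\lambda\varsigma_j^2)^{1/2}}\le\frac{e^{-\|\bm{\mu}\|^2/(2v)}}{\prod_j(1+\lambda\varsigma_j^2)^{1/2}}.
\end{align}
After any set of fewer than $R$ indices is removed, the remaining $\varsigma_j^2$ sum to at least $\tau^2$. Their $R$-th elementary symmetric polynomial is therefore at least $\tau^{2R}/R!$, and
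\begin{align}
\prod_j(1+\lambda\varsigma_j^2)\ge\max\left\{1,\frac{\lambda\tau^2}R\right\}^R\ge\left(\frac{1+\lambda\tau^2}{2R}\right)^R\ge\left(\frac{\lambda v}{2RK_0}\right)^R.
\end{align}
The last numerator in \eqref{eq:laplace} is at most $(2Rv)^{R/2}$. This is immediate if $v\ge1/2$. Otherwise $\|\bm{\mu}\|^2\ge1/2$, and it follows from $e^{-y}\le(l/y)^l$ with $l=R/2$. Hence \eqref{eq:laplace} is at most $(4R^2K_0/\lambda)^{R/2}$. Markov's inequality with $\lambda=\epsilon^{-2}$ gives
\begin{align}\label{eq:smallball}
\PP(\|\bm{y}\|\le\epsilon)\le(C^D\epsilon)^{3D}\qquad\text{for all }\epsilon>0.
\end{align}

\subsubsection{All directions}
Let $\bm{W}=\mM_N^{-1/2}\mV_{[1,N]}\mM_N^{-1/2}$ and $\epsilon<1$. The trace of $\bm{W}$ is the squared norm of a Gaussian vector and has mean $D$. Diagonalizing its covariance gives $\E\exp(\Tr\bm{W}/(4D))\le\sqrt e$. Thus
\begin{align}
\PP(\|\bm{W}\|>\epsilon^{-2})\le2e^{-1/(4D\epsilon^2)}\le2(2D^2\epsilon^2)^{D/2}.
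\end{align}
Take an $\epsilon^2$-net of the unit sphere with at most $(3\epsilon^{-2})^D$ points. If $\|\bm{W}\|\le\epsilon^{-2}$ and $\lambda_{\min}(\bm{W})<\epsilon^2$, then some net point $\bm{v}$ has $\|\bm{W}^{1/2}\bm{v}\|\le2\epsilon$. By \eqref{eq:smallball} with $\vd=\mM_N^{-1/2}\bm{v}$, this has probability at most $(3\epsilon^{-2})^D(2C^D\epsilon)^{3D}$.

In total, $\epsilon^2\mI\preceq\bm{W}\preceq\epsilon^{-2}\mI$ fails with probability at most $(C^D\epsilon)^D$. Choosing $\epsilon=C^{-D}e^{-u/D}$ proves \eqref{eq:sandwich}.

\subsection{Proof of Lemma \ref{lem:fit}}\label{app:fit}
Fix $u\ge0$ and take $\kappa$ from Lemma~\ref{lem:gram}, so that $D\log\kappa=CD^2+2u$. Apply that lemma at $N$ and at $2N$. With probability at least $1-2e^{-u}$, we have $\mV_{[1,2N]}\preceq\kappa^2C^D\mV_{[1,N]}$. This proves the first claim.

For the other claims we use the method of mixtures \cite{pena,abbasi}. We drop the subscript $[1,N]$ and write $U=\sum_{t=1}^Ne_t^2$. For fixed $\vd$ and $s\in(0,1]$, the product of conditional density ratios
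\begin{align}
\prod_{t=1}^N\frac1s\exp\left(\frac{e_t^2}2-\frac{(e_t-\vd^T\vx_t)^2}{2s^2}\right)
\end{align}
has mean one given $\gF_0$. The matrix $\mL=\kappa^{-1}\mM_N$ is $\gF_0$-measurable. Integrating over $\vd\sim\gN(0,\mL^{-1})$ shows that
\begin{align}
Z_s=\frac{s^{-N}}{\det(\mI+s^{-2}\mL^{-1}\mV)^{1/2}}\exp\left(\frac U2-\frac12\min_{\vd}\Big\{s^{-2}\sum_{t=1}^N(e_t-\vd^T\vx_t)^2+\vd^T\mL\vd\Big\}\right)
\end{align}
has mean one. Hence $\PP(Z_s\ge e^u)\le e^{-u}$. On the event in \eqref{eq:sandwich}, we have $\mL\preceq\mV\preceq\kappa^2\mL$, so the determinant is at most $(2\kappa^2/s^2)^D$. We work on this event.

\subsubsection{The fitted noise}
Take $s=1$. The choice $\vd=\frac12\mV^{-1}\bm{s}$ bounds the minimum by $U-\frac34Q+\frac14Q$. Thus $Z_1\ge(2\kappa^2)^{-D/2}e^{Q/4}$. With probability at least $1-2e^{-u}$,
\begin{align}
Q\le4u+2D\log(2\kappa^2)\le C(D^2+u).
\end{align}

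\subsubsection{The residual}
The choice $\vd=\mV^{-1}\bm{s}$ bounds the minimum by $L/s^2+Q$. If $L\le Ns^2$, then $Q\le U$ and $N-D\ge N/2$ give
\begin{align}
Z_s\ge s^{-N/2}(2\kappa^2)^{-D/2}e^{-N/2}.
\end{align}
Choose the deterministic $s<1$ that makes the right side equal to $e^u$. With probability at least $1-2e^{-u}$ we then have $L>Ns^2$, that is,
\begin{align}
N\log(N/L)<4u+2D\log(2\kappa^2)+2N\le C(N+D^2+u).
\end{align}

\subsection{Proof of Lemma \ref{lem:lev}}\label{app:lev}
\subsubsection{Forward and backward regressions}
Let $\tilde L_m=\min_{\vb}\sum_{t\in I_m}(X_{t-p}-\vb^T\vx_{t+1})^2$ be the residual from regressing each value on the $p$ values that follow it. Consider the Gram matrix of the vectors $(X_t,\dots,X_{t-p})^T$ over $t\in I_{m+1}$. Its lower right $p\times p$ block is $\mV_{m+1}$, with Schur complement $L_{m+1}$. Its upper left $p\times p$ block is $\mV_{I_m^+}$, with Schur complement $\tilde L_{m+1}$. Computing the determinant both ways and using \eqref{eq:update} gives
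\begin{align}\label{eq:reversal}
1+h_m=\frac{\det\mV_{m+1}}{\det\mV_m}\cdot\frac{L_{m+1}}{\tilde L_{m+1}}.
\end{align}
Relations of this type are familiar from fast least-squares algorithms \cite{cioffi}.

The leverage $h_m$ is nonincreasing in $m$. Taking logarithms in \eqref{eq:reversal} and summing over $N\le m<2N$, we obtain the pathwise bound
\begin{align}\label{eq:pathwise}
N\log(1+h_{2N})\le\log\frac{\det\mV_{2N}}{\det\mV_N}+\frac1N\sum_{m=N+1}^{2N}N\log\frac{L_m}m+\frac1N\sum_{m=N+1}^{2N}N\log\frac m{\tilde L_m}.
\end{align}

\subsubsection{Bounding the three terms}
A centered scalar stationary Gaussian process has the same law as its time reversal. Reversal turns windows with a common right endpoint into windows with a common left endpoint. It also reverses the coordinates of $\vx_t$, which does not change determinants. By Lemma~\ref{lem:fit}, the first term in \eqref{eq:pathwise} is therefore $\lhd p^2$.

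For the second term, $N\log(L_m/m)\le L_m\le\sum_{t\in I_m}e_t^2\lhd N$. For the third, reversal shows that $\tilde L_m$ has the law of $L_m$, so $N\log(m/\tilde L_m)\lhd N+p^2$ by Lemma~\ref{lem:fit}. The constants do not depend on $m$, so these bounds pass to the averages.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use processes of order $2k\le p$ with $\sigma=1$. For any prior on a parameter $\vb$ indexing such processes, the minimax KL risk is at least the Bayes risk. The latter equals the conditional mutual information $I(\vb;X_{n+1}\mid X_1,\dots,X_n)$.

\subsubsection{Extrapolation leverage}
For vectors $\bm{\phi}_t$ indexed by $n-N<t\le n+1$, let
\begin{align}
\lev_\nu(\bm{\phi})=\bm{\phi}_{n+1}^T\Big(\nu^{-1}\mI+\sum_{t\le n}\bm{\phi}_t\bm{\phi}_t^T\Big)^{-1}\bm{\phi}_{n+1},\qquad \lev(\bm{\phi})=\lim_{\nu\uparrow\infty}\lev_\nu(\bm{\phi})\in[0,\infty].
\end{align}
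The limit is increasing, so $\lev$ is lower semicontinuous. It equals the supremum of $y_{n+1}^2$ over all sequences $y$ in the span of the coordinates of $\bm{\phi}$ with $\sum_{t\le n}y_t^2\le1$. In particular, it depends only on that span.

Suppose that $w_t=\vb^T\bm{\phi}_t+e_t$, where $\vb\sim\gN(0,\nu\mI)$, the sequence $\bm{\phi}$, and the standard Gaussian noise are independent. Gaussian conditioning gives
\begin{align}\label{eq:bayes}
I\big(\vb;w_{n+1}\,\big|\,\bm{\phi},(w_t)_{t\le n}\big)=\tfrac12\E\log(1+\lev_\nu(\bm{\phi})).
\end{align}

For $\bm{\phi}_t=(1,t,\dots,t^{k-1})^T$ and $N\ge k$, the quantity $1+\lev(\bm{\phi})$ is the ratio of the Gram determinants on $N+1$ and on $N$ consecutive integers. On $N$ such points, the monic orthogonal polynomial of degree $j<N$ has squared norm $c_j(N+j)!/(N-j-1)!$, with $c_j>0$ independent of $N$ \cite[Sec.~2.8]{szego}. The Gram determinant is the product of these squared norms, so
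\begin{align}\label{eq:poly}
1+\lev(\bm{\phi})=\Pi(k,N).
\end{align}

\subsubsection{Weakly damped oscillations}
Fix distinct $\omega_1,\dots,\omega_k\in(0,\pi)$. For $\eta\in(0,1)$, $\rho=\sqrt{1-\eta^2}$, and $\vb\in\R^k$, set
\begin{align}
a_{\vb,\eta}(z)=\prod_{j=1}^k\big(1-2\rho z\cos(\omega_j+\eta\beta_j)+\rho^2z^2\big),\qquad a_0(z)=\prod_{j=1}^k(1-2z\cos\omega_j+z^2).
\end{align}
The model $a_{\vb,\eta}(\sB)X_t=e_t$ is stable for every $\vb$. Let $\mA$ be its companion matrix, and let $\bm{\Sigma}=\mA\bm{\Sigma}\mA^T+\mG\mG^T$ be the stationary state covariance. For later use, we allow $\mG$ to be any fixed real matrix whose first column is $(1,0,\dots,0)^T$.

Fix $\vb$ and let $\eta\to0$. The eigenvalues $\lambda_l$ of $\mA$ are $\rho e^{\pm\jmath(\omega_j+\eta\beta_j)}$. The eigenvector matrix $\bm{P}=[\lambda_l^{-i}]_{i,l}$ converges to an invertible matrix. With $\bm{H}=\bm{P}^{-1}\mG\mG^T\bm{P}^{-*}$,
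\begin{align}
(\bm{P}^{-1}\eta^2\bm{\Sigma}\bm{P}^{-*})_{ll'}=\frac{\eta^2H_{ll'}}{1-\lambda_l\bar\lambda_{l'}}.
\end{align}
The off-diagonal entries tend to zero. The diagonal entries equal $H_{ll}$. Their limits are positive because $(1,0,\dots,0)^T$ is cyclic for a companion matrix, and they agree for conjugate eigenvalues. Hence
\begin{align}\label{eq:limitcov}
\eta^2\bm{\Sigma}\to\bm{\Sigma}_0=\Big[\sum_{j=1}^k\alpha_j\cos(\omega_j(i-i'))\Big]_{i,i'}\succ0,
\end{align}
where the $\alpha_j>0$ do not depend on $\vb$. This is the covariance of $2k$ consecutive values of
\begin{align}\label{eq:xi}
\xi_t=\sum_{j=1}^k\mathrm{Re}(c_je^{\jmath\omega_jt}),
\end{align}
where the $c_j$ are independent nondegenerate circular complex Gaussians. Note that $a_0(\sB)\xi=0$.

\subsubsection{The limiting regression}
Give $\vb$ the prior $\gN(0,\nu\mI)$. Change variables to
\begin{align}
\bm{z}=\eta(X_1,\dots,X_{2k}),\qquad w_t=a_0(\sB)X_t\quad(2k<t\le n+1).
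\end{align}
The observation $O=(\bm{z},w_{2k+1},\dots,w_n)$ is an invertible function of $X_1,\dots,X_n$ that does not involve $\vb$. Moreover, $w_{n+1}-X_{n+1}$ is a function of $O$. The Bayes risk is therefore $I(\vb;w_{n+1}\mid O)$. We have
\begin{align}
w_t=e_t+b_{\vb,\eta}(\sB)(\eta X)_t,\qquad b_{\vb,\eta}=\frac{a_0-a_{\vb,\eta}}\eta\ \to\ -\sum_{j=1}^k\beta_j\frac{\partial a_0}{\partial\omega_j},
\end{align}
where the limit uses $(1-\rho)/\eta\to0$. The polynomial $b_{\vb,\eta}$ has no constant term.

For fixed values of $\bm z$ and $(w_t)$, the sequence $\eta X$ solves $a_0(\sB)(\eta X)_t=\eta w_t$ with initial values $\bm{z}$. It converges to the homogeneous solution with those initial values. By \eqref{eq:limitcov}, the joint density of $(\vb,O,w_{n+1})$ thus converges pointwise to that of the following model. The process $\xi$ in \eqref{eq:xi} is independent of $\vb$, the vector $\bm{z}$ is $(\xi_1,\dots,\xi_{2k})$, and
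\begin{align}
w_t=\vb^T\bm{\phi}_t+e_t,\qquad \phi_{t,j}=-\frac{\partial a_0}{\partial\omega_j}(\sB)\,\xi_t.
\end{align}

By Scheff\'e's lemma, the joint density and its marginals converge in $L^1$. Along a subsequence they converge almost everywhere, and the limits are positive. Write $P$ for the joint density and $P'=P(\vb,O)P(O,w_{n+1})/P(O)$. The conditional mutual information is the integral of the nonnegative function $P\log(P/P')-P+P'$. By Fatou's lemma, the minimax risk is at least the conditional mutual information of the limiting model. Applying \eqref{eq:bayes} with $N=n-2k$ and letting $\nu\to\infty$ gives
\begin{align}\label{eq:lowerlev}
\Rkl_{n,p}\ge\Rkl_{n,p,1}\ge\tfrac12\E\log(1+\lev(\bm{\phi})).
\end{align}

\subsubsection{Slow frequencies}
The filter $\partial a_0/\partial\omega_j=2z\sin\omega_j\prod_{i\ne j}(1-2z\cos\omega_i+z^2)$ annihilates every sinusoid in \eqref{eq:xi} except the $j$-th. It multiplies $c_j$ by a nonzero constant. After rescaling coordinates, we may therefore take $\phi_{t,j}=\cos(\omega_jt+\varphi_j)$, with independent uniform phases $\varphi_j$.

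Now set $\omega_j=j\epsilon$ and let $\epsilon\to0$, with $n$ and the phases fixed. Then
\begin{align}
\phi_{t,j}=\sum_{l=0}^{k-1}F_{jl}(\epsilon t)^l+O(\epsilon^k),\qquad F_{jl}=\frac{j^l}{l!}\cos\Big(\varphi_j+\frac{l\pi}2\Big).
\end{align}
The determinant of $\bm{F}$ is a trigonometric polynomial in the phases. It is nonzero when every $\varphi_j=\pi/4$, since $\bm F$ is then a Vandermonde matrix with nonzero column factors. So $\bm{F}$ is invertible almost surely, and
\begin{align}
\mathrm{diag}(1,\epsilon^{-1},\dots,\epsilon^{-(k-1)})\,\bm{F}^{-1}\bm{\phi}_t\to(1,t,\dots,t^{k-1})^T.
\end{align}
Lower semicontinuity, Fatou's lemma, \eqref{eq:poly}, and \eqref{eq:lowerlev} give $\Rkl_{n,p,1}\ge\frac12\log\Pi(k,n-2k)$.

\subsubsection{Squared error}
Suppose that a forecast $\hat X$ has worst-case mean squared error $R<\infty$ when $\sigma=1$. The density $\gN(\hat X,R)$ has KL risk
\begin{align}
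\frac12\log R+\frac{\E(X_{n+1}-\hat X)^2}{2R}-\frac12\le\frac12\log R.
\end{align}
Hence $R\ge\Pi(k,n-2k)$. The remaining inequalities follow from \eqref{eq:Pi}.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
For large $C_0$ we have $N\ge n/8\ge12p$. Lemma~\ref{lem:fit}, applied at length $2N$, gives
\begin{align}\label{eq:budget}
f_{4N}-f_{2N}+q_{2N}\le Cp^2.
\end{align}

\subsubsection{Squared error}
By \eqref{eq:tele} and $h/(1+h)\le\log(1+h)$,
\begin{align}\label{eq:normalized}
\sum_{m=2N}^{4N-1}\E\frac{\Delta_m^2}{1+h_m}=\sum_{m=2N}^{4N-1}\left(\E\frac{h_m}{1+h_m}+q_m-q_{m+1}\right)\le Cp^2.
\end{align}
Lemma~\ref{lem:lev} provides absolute constants $c_1,C_1$ with $\E(1+h_{2N})^{c_1N}\le e^{C_1(N+p^2)}$. Choose $C_0$ so that $c_1N\ge4$, and define $H$ by $H^{c_1N/2}=e^{C_1(N+p^2)+2N}$. Then $H\le Ce^{Cp^2/n}$. The event $\mathcal{E}=\{1+h_{2N}>H\}$ satisfies
\begin{align}
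\E\big[(1+h_{2N})^2\bm{1}_{\mathcal{E}}\big]\le H^{2-c_1N}e^{C_1(N+p^2)}\le e^{-2N}.
\end{align}
For $m\ge2N$ we have $h_m\le h_{2N}$ and $\Delta_m^2\le h_{2N}Q_m$. By Cauchy--Schwarz and $Q_m\lhd p^2$,
\begin{align}
\E\Delta_m^2\le H\,\E\frac{\Delta_m^2}{1+h_m}+\E[Q_mh_{2N}\bm{1}_{\mathcal{E}}]\le H\,\E\frac{\Delta_m^2}{1+h_m}+Cp^2e^{-N}.
\end{align}
The noise $e_{n+1}$ is independent of the data. Convexity and \eqref{eq:normalized} yield
\begin{align}
\E(X_{n+1}-\hat X)^2\le1+\frac1{2N}\sum_{m=2N}^{4N-1}\E\Delta_m^2\le1+\frac{Cp^2}ne^{Cp^2/n}\le e^{2Cp^2/n}.
\end{align}

\subsubsection{KL risk}
Define
\begin{align}
\psi_m=\frac{f_m}2+\frac m2\,\E\log\frac{L_m}2-\log\Gamma\Big(\frac m2\Big)-\frac m2.
\end{align}
By \eqref{eq:update}, the last bracket in \eqref{eq:student} equals $L_{I_m^+}$ at $y=X_{n+1}$. By stationarity, the KL risk of $\pi_m$ is
\begin{align}
-\E\log\pi_m(X_{n+1})-\tfrac12\log(2\pi e)=\psi_{m+1}-\psi_m.
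\end{align}
By convexity, the risk of $\hat\pi^{\mathrm S}$ is at most $(\psi_{4N}-\psi_{2N})/(2N)$. Stirling's formula gives
\begin{align}
\psi_m=\frac{f_m}2+\frac m2\,\E\log\frac{L_m}m+\frac12\log m+O(1).
\end{align}
Jensen's inequality gives $\E\log(L_m/m)\le0$. In view of \eqref{eq:budget}, it remains to prove $m\,\E\log(m/L_m)\le Cp^2$ for $m=2N$.

If $m\le p^2$, this follows from the third bound in Lemma~\ref{lem:fit}. Otherwise, put $y=L_m/m$. The same bound gives $\E y^{-cm}\le e^{Cm}$, so $\E y^{-2}\le C$ for large $C_0$. Also $\E(1-y)=q_m/m$. Since $L_m$ is a $\chi^2_m$ variable minus $Q_m$, the $L^4$ norm of $1-y$ is at most $C(m^{-1/2}+p^2/m)$. Using $\log(1/y)\le(1-y)+(1-y)^2/y$ and Cauchy--Schwarz, we conclude that
\begin{align}
\E\log\frac1y\le\frac{q_m}m+C\left(\frac1m+\frac{p^4}{m^2}\right)\le\frac{Cp^2}m.
\end{align}

\subsection{Proof of Theorem \ref{thm:vector}}\label{app:vector}
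\subsubsection{Upper bound}
Let a superscript $(i)$ denote the $i$-th response coordinate. By \eqref{eq:tele}, the KL risk of $\gN(\hat X_m,(1+h_m)\mI_d)$ is
\begin{align}\label{eq:gaussrisk}
\frac12\sum_{i=1}^d\E\left[\log(1+h_m)+\frac{1+(\Delta_m^{(i)})^2}{1+h_m}-1\right]=\frac12\sum_{i=1}^d\big(f_{m+1}-f_m+q_m^{(i)}-q_{m+1}^{(i)}\big).
\end{align}
By convexity and Lemma~\ref{lem:fit}, for all $d,p\ge1$ the risk of $\hat\pi^{\mathrm G}$ is at most
\begin{align}\label{eq:gaussmix}
\frac1{4N}\sum_{i=1}^d\big(f_{4N}-f_{2N}+q_{2N}^{(i)}\big)\le\frac{CdD^2}n.
\end{align}

\subsubsection{Lower bound}
Theorem~\ref{thm:lower} covers $d=1$. For $d\ge2$, let $d_1=\lceil d/2\rceil$ and $k=\lfloor d_1p/2\rfloor$. Since $dp\ge3$, we have $d_1p\ge2$, and hence $2k\ge dp/3$. List the lags of the first $d_1$ coordinates in the order
\begin{align}
X^{(1)}_{t-1},\dots,X^{(1)}_{t-p},\ X^{(2)}_{t-1},\dots,X^{(2)}_{t-p},\ \dots,
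\end{align}
and let $\bm{\phi}_t$ contain the first $2k$ of them. With the polynomial $a_{0,\eta}(z)=1-\sum_{l=1}^{2k}\theta_lz^l$ from Appendix~\ref{app:lower}, define
\begin{align}
X_t^{(i)}=e_t^{(i)}+\begin{cases}\bm{\theta}^T\bm{\phi}_t,&i=1,\\ X_{t-p}^{(i-1)},&2\le i\le d_1,\\ \vb_i^T\bm{\phi}_t,&d_1<i\le d.\end{cases}
\end{align}
Then $\bm{\phi}_{t+1}=\mA\bm{\phi}_t+\mG e_t$, where $\mA$ is the companion matrix of $a_{0,\eta}$. The matrix $\mG$ is fixed, has first column $(1,0,\dots,0)^T$, and involves only the first $d_1$ noise coordinates. The full state matrix is block triangular, with diagonal blocks $\mA$ and a nilpotent matrix. The model is therefore stable for all $\vb_i$.

Give the $\vb_i$ independent $\gN(0,\nu\mI)$ priors. Revealing the entire past of the first $d_1$ coordinates can only reduce the Bayes risk. Applying \eqref{eq:bayes} with $N=n$ to each remaining coordinate and letting $\nu\to\infty$ gives
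\begin{align}
\Rkl_{n,p,d}\ge\frac{d-d_1}2\,\E\log(1+\lev(\bm{\phi})).
\end{align}
By \eqref{eq:limitcov}, as $\eta\to0$ the sequence $(\eta\bm{\phi}_t)_{t=1}^{n+1}$ converges in law to the sequence of vectors $(\xi_{t-1},\dots,\xi_{t-2k})^T$. All $c_j$ in \eqref{eq:xi} are nonzero almost surely. So the coordinates of the limit span the $2k$-dimensional solution space of $a_0(\sB)y=0$. By lower semicontinuity and the portmanteau theorem, the bound holds with the leverage of this space.

Finally, let all $\omega_j\to0$. Then $a_0(z)\to(1-z)^{2k}$, and solutions with fixed initial values converge to the polynomials of degree below $2k$. By \eqref{eq:poly}, \eqref{eq:Pi}, and $d-d_1\ge d/3$,
\begin{align}
\Rkl_{n,p,d}\ge\frac d6\log\Pi(2k,n)\ge\frac{d^3p^2}{108\,n}.
\end{align}

\subsection{Proof of Theorem \ref{thm:moderate}}\label{app:moderate}
The bound $Cp^2/n$ is \eqref{eq:gaussmix}. For the other bound, let $J_l=\det[X_{i+j}]_{1\le i,j\le l}$, with $J_0=1$. Then $J_l-J_{l-1}X_{2l}$ is $\gF_{2l-1}$-measurable. For a standard Gaussian $e$ and any real $\mu$, the variable $|\mu+e|$ stochastically dominates $|e|$, so $\E\log(\mu+e)^2\ge\E\log e^2>-2$. Induction gives $J_p\ne0$ almost surely and $\E\log J_p^2\ge-2p$.

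The determinant of $\mV_p$ has the law of $J_p^2$. Hence $f_p\ge-2p$, and \eqref{eq:gaussrisk} is valid for all $m\ge p$. That expression is a KL risk and so is nonnegative. Summing it over $p\le m<2N$ gives $q_{2N}\le p+f_{2N}-f_p$. The inequalities of Jensen and Hadamard give $f_{4N}\le p\log(4NK)$. By \eqref{eq:gaussmix}, the risk is at most
\begin{align}
\frac{p+f_{4N}-f_p}{4N}\le\frac{p\,(3+\log(nK))}{4N}\le\frac{Cp\log(nK)}n.
\end{align}

\end{document}
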